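# COLLISION-FREE EXPLORATION IN MATCHING MARKETS WITH SWITCHING COSTS ON BOTH SIDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To explore a matching market with $K$ players and $K$ arms, one schedules every player with every arm in $K$ steps, without collisions or idle time. Each participant would like to meet the other side in its own cheapest order. We determine, up to a polylogarithmic factor, how far these wishes can be reconciled in the worst case. Switching costs must satisfy the triangle inequality, but may be asymmetric and unrelated across participants. Whenever $p,q\le K$ and $pq\ge CK\log^9K$, for an absolute constant $C$, we compute a schedule in which every player pays $O(p)$ times its optimal tour and every arm pays $O(q)$ times its optimal tour. On some instances, the product of the two ratios must be at least $(1-o(1))K$. When only players pay, this gives a randomized $O(\log^9K)$-approximation for the Parallel Traveling Salesman Problem, even with as many players as arms. The results follow from a theorem on Latin squares with few descents relative to prescribed orders.

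## 1 INTRODUCTION

Learning algorithms for matching markets usually collect samples in round-robin fashion (Liu et al., 2020; Kong & Li, 2023). All players cycle through the arms in one common order, starting from different positions. This avoids collisions and wastes no rounds. It can be very expensive when players disagree about which switches are cheap.

The paper *Bandit Learning in Matching Markets with Switching Cost* (Anonymous) asks whether players can explore simultaneously and still switch cheaply. It formalizes the question as the *Parallel Traveling Salesman Problem* (PTSP). Its algorithm falls back on a common tour and loses a factor $\gamma$, the largest ratio between two players' costs for the same switch. A common tour cannot work in general. If two players travel along opposite directed cycles, their cost ratios on any common tour add up to $K$.

We remove the dependence on $\gamma$, and also allow the arms to have switching costs. A server, for example, may need a setup that depends on both its previous and its next client. Assuming only the directed triangle inequality, we prove the following.

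- **Costs on one side.** For any $N\le K$ players, one schedule keeps every player within $O(\log^9K)$ of its own optimal tour.
- **Costs on both sides.** For $N=K$, the worst-case trade-off between the players' ratio $p$ and the arms' ratio $q$ is $pq=\widetilde\Theta(K)$. The best ratio that can be guaranteed to all participants is therefore $\widetilde\Theta(\sqrt K)$.
- **Learning.** A central platform can achieve $O(K\log T/\Delta^2)$ player-optimal stable regret while each player pays $O(\log T\log^9K)$ times its own optimal tour.

The bounds are asymptotic, and we have not optimized the exponent 9.

## 2 RELATED WORK

Simchi-Levi & Xu (2023) connect single-player bandits with general switching costs to shortest Hamiltonian paths. Anonymous extends this connection to matching markets. Table 1 compares its two exploration schemes with ours.

**Table 1:** Length of one exploration sweep, and cost relative to individually optimal tours, using a constant-factor TSP algorithm.

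| Method | Steps | Players' ratio | Arms' ratio |
|---|---|---|---|
| Temporally Partitioned Exploration (Anonymous) | $NK$ | $O(1)$ | not considered |
| Aggregated Cost Heuristic (Anonymous) | $K$ | $O(\gamma)$ in total | not considered |
| Leighton et al. (1994) | $O(K)$, with idling | $O(1)$ | not considered |
| Ours, $N\le K$ | $K$ | $O(\log^9K)$ | not considered |
| Ours, $N=K$, $pq\ge CK\log^9K$ | $K$ | $O(p)$ | $O(q)$ |

If players may idle, the packet-routing theorem of Leighton, Maggs and Rao (1994) lets each follow its own tour within $O(K)$ steps. PTSP allows no such slack: for $N=K$, every step must be a perfect matching. Unit-time open shops with setup times are related (see Mnich & van Bevern, 2018), but their objective is makespan. Mirzavaziri & Yaqubi (2026) study ascents in Latin squares under a single common order.

Our proof borrows several ideas. Random delays at many scales come from Leighton et al. (1994). We choose the delays with the Gram–Schmidt walk of Bansal et al. (2018), appending unit vectors as in Harshaw et al. (2024) and using dyadic rectangles as in work on Tusnády's problem (Beck, 1981). We control cuts with the trees of Räcke & Shah (2014) and a sampling lemma in the spirit of Karger (1999). Refining a coarse schedule by edge colouring is the method of outline squares (Hilton, 1980). Our isoperimetric estimate adapts the projection argument of Loomis & Whitney (1949).

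## 3 PRELIMINARIES

There are $N$ players and $K\ge\max\{N,2\}$ arms. Put $L=\lceil\log_2K\rceil$. A *schedule* gives each player $i$ an ordering $\tau_i(1),\dots,\tau_i(K)$ of all arms, with $\tau_i(t)\ne\tau_{i'}(t)$ for $i\ne i'$. When $N=K$, a schedule is a Latin square, and each arm $a$ also meets all players in some order $\tau_a$.

Player $i$ has switching costs $c_i(a,a')\ge0$ satisfying $c_i(a,a'')\le c_i(a,a')+c_i(a',a'')$. Let $C_i(\tau)$ be the cost of the closed tour $\tau$, and let $\mathrm{TSP}_i$ be its minimum. PTSP asks for a schedule minimizing $\sum_iC_i(\tau_i)$. Costs of arms are defined in the same way.

**Definition 1 (Winding number).** Let $\tau$ list a linearly ordered set. Its winding number $w(\tau)$ is the number of $t\in\mathbb Z_K$ for which $\tau(t+1)$ precedes $\tau(t)$.

A concatenation of $r$ increasing runs has winding number at most $r$.

For a subset $X$ of a ground set $\Omega$, write $\langle X\rangle=\min\{|X|,|\Omega\setminus X|\}$. For a vector $z$ on $\Omega$, write $z(X)=\sum_{\omega\in X}z(\omega)$. For a family $\mathcal S$ of subsets, with repetitions allowed, define
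$$\operatorname{cut}_{\mathcal S}(X)=\sum_{S\in\mathcal S}\frac{|S\cap X|\,|S\setminus X|}{|S|}.$$
This is the cut function of a weighted union of cliques, and
$$\operatorname{cut}_{\mathcal S}(X)\le\sum_{S\in\mathcal S}\min\{|S\cap X|,|S\setminus X|\}\le2\operatorname{cut}_{\mathcal S}(X).\tag{1}$$
We write $f\gtrsim g$ when $f\ge cg$ for a positive constant $c$.

## 4 SCHEDULES WITH SMALL WINDING NUMBERS

Suppose every participant has a prescribed linear order on the other side. Our main tool is a sorting procedure for one side of the market (Lemma A.1). Each participant's partners are grouped into packets. The procedure places these in time windows, nearly in order, so that all windows carry exactly equal loads. It has two parts.

**Approximate balance.** Each participant makes two passes through its packets. A packet skipped in one pass is taken in the other. The participant can therefore speed up or slow down without moving backwards. We choose these changes of speed by discrepancy minimization.

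**Exact balance.** Each packet is then shared between two windows. Different groups of participants pair up the windows differently, so that the windows form a de Bruijn-type network. Load errors are routed through this network until they cancel, and integral flows realize the corrected loads.

We apply the procedure first to the arms and then to the players.

**Algorithm 1** Two-Sided Sequencer

1. Set aside a few perfect matchings to ensure divisibility.
2. Group each player's remaining arms into bundles, and each arm's remaining players into packets.
3. Sort for the arms, so that every bundle has equal load in all windows $V$.
4. Sort for the players inside all windows $V$ simultaneously, obtaining windows $(U,V)$.
5. Split each window $(U,V)$ into perfect matchings.
6. Output the matchings along diagonals on which both $U$ and $V$ advance, followed by those set aside.

### 4.1 THEORETICAL ANALYSIS

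**Theorem 4.1.** *Let $N=K$.*

*(a) There is an absolute constant $C$ with the following property. Let $1\le p,q\le K$ and $pq\ge CKL^9$. For any prescribed orders, there is a schedule with $w(\tau_i)\le p$ for every player and $w(\tau_a)\le q$ for every arm. It can be found in expected polynomial time.*

*(b) For every $\varepsilon>0$ and all large $K$, there are orders for which every schedule satisfies*
$$\bar p\,\bar q\ge(1-\varepsilon)K\qquad\text{and}\qquad\bar p\ge e-\varepsilon,$$
*where $\bar p$ and $\bar q$ are the average winding numbers of the players and of the arms.*

**Remark 4.1.** Take $q=K$, which places no constraint on the arms. Then any $K$ linear orders on $K$ symbols admit a Latin square whose $i$-th row has $O(\log^9K)$ descents in the $i$-th order.

The proof is in Appendices A.1–A.4.

## 5 GENERAL SWITCHING COSTS AND BANDIT LEARNING

### 5.1 PARALLEL TRAVELING SALESMAN PROBLEM

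**Theorem 5.1.** *Suppose all costs satisfy the directed triangle inequality. The schedules in (a) and (b) can be found in expected polynomial time.*

*(a) For $N\le K$, there is a schedule with $C_i(\tau_i)\le O(\log^9K)\,\mathrm{TSP}_i$ for every player. In particular, it is an $O(\log^9K)$-approximation for PTSP.*

*(b) For $N=K$ and $p,q$ as in Theorem 4.1(a), there is a schedule with $C_i(\tau_i)\le O(p)\,\mathrm{TSP}_i$ and $C_a(\tau_a)\le O(q)\,\mathrm{TSP}_a$ for all players and arms.*

*(c) There are instances with $N=K$ on which, in every schedule, the product of the players' average ratio and the arms' average ratio is at least $(1-o(1))K$.*

Part (c) compares schedules with individually optimal tours. It is not a computational hardness statement.

### 5.2 REGRET AND SWITCHING COST

Player $i$ receives independent 1-subgaussian rewards from arm $a$, with unknown means $\mu_{i,a}\in(0,1]$ that are distinct across arms. A central platform knows the costs and the arms' strict preferences, and observes the rewards. Let $m^*$ be the player-optimal stable matching. The regret $Reg_i(T)$ is $T\mu_{i,m_i^*}$ minus player $i$'s expected total reward. Let $\Delta$ be the smallest gap among the top $\min\{N+1,K\}$ means of any player, and put $\Delta_{i,\max}=\mu_{i,m_i^*}-\min_a\mu_{i,a}$.

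**Theorem 5.2.** *Assume the directed triangle inequality, $N\le K\le T$, and let $M\ge1$ be an integer. The platform can guarantee to every player*
$$Reg_i(T)=O\!\left(\Delta_{i,\max}\,T^{1/M}\,\frac{K\log T}{\Delta^2}\right),$$
*with total switching cost $O(M\log^9K)\,\mathrm{TSP}_i$ on every run. If $N=K$ and $p,q$ are as in Theorem 4.1(a), the same regret is possible with costs $O(Mp)\,\mathrm{TSP}_i$ for players and $O(Mq)\,\mathrm{TSP}_a$ for arms.*

Taking $M=\lceil\log T\rceil$ gives logarithmic regret. The factor $\Delta_{i,\max}$ relies on the absence of idling, since an idle round forfeits the whole reward.

## 6 CONCLUSION

Under the triangle inequality, exploration without collisions or idling costs one side of a market only a polylogarithmic factor. Serving both sides of a balanced market forces the worst-case trade-off $pq=\widetilde\Theta(K)$. We leave open whether the logarithmic factors can be removed.

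## REFERENCES

Anonymous. Bandit learning in matching markets with switching cost. Manuscript under review.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018. arXiv:1708.01079.

J. Beck. Balanced two-colorings of finite sets in the square I. *Combinatorica*, 1981.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

C. Harshaw, F. Sävje, D. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.

A. J. W. Hilton. The reconstruction of Latin squares with applications to school timetabling and to experimental design. *Mathematical Programming Study*, 1980.

D. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 1999.

F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

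F. T. Leighton, B. Maggs, and S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.

J. H. van Lint and R. M. Wilson. *A Course in Combinatorics*, 2nd edition. Cambridge University Press, 2001.

L. T. Liu, H. Mania, and M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 1949.

M. Mirzavaziri and D. Yaqubi. Latin Eulerian numbers. arXiv:2609.25100, 2026.

M. Mnich and R. van Bevern. Parameterized complexity of machine scheduling: 15 open problems. *Computers & Operations Research*, 2018.

H. Räcke and C. Shah. Improved guarantees for tree cut sparsifiers. *ESA*, 2014.

D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. *Management Science*, 2023.

O. Svensson, J. Tarnawski, and L. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 2020.

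## A PROOF

We use the technical lemmas of Appendix B throughout.

**Lemma A.1 (Sorting).** *Fix $c_0>0$ and let $K$ be large. Let $R\ge8$, $m\ge L$ and $d\ge L^9$ be even, with $mR\le K$. There are $K$ agents and $W\le K$ layers, each layer with its own ground set $\Omega$. In every layer:*

- *each agent $j$ has packets $S_{j,1},\dots,S_{j,R}\subseteq\Omega$ of size $m$;*
- *each element lies in exactly $dR$ packets;*
- *the family $\mathcal S$ of all packets satisfies, for all $X$,*
$$\operatorname{cut}_{\mathcal S}(X)\ge c_0dR\,\psi(\langle X\rangle),\qquad\psi(k)=\min\{k,\sqrt{mk},m\sqrt W\}.\tag{2}$$

*With probability at least $0.9$, a polynomial-time algorithm finds the following.*

1. *For each agent, a sequence $x_j(1),\dots,x_j(2R)$, common to all layers. It lists each packet index twice and consists of at most 12 strictly increasing runs.*
2. *A division of each $S_{j,x}$ into two parts of size $m/2$, one for each of the two windows $t$ with $x_j(t)=x$. In every layer and window, each element lies in exactly $d/2$ parts.*

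*Suppose also that the packets come divided into halves whose family $\mathcal H$ satisfies $\operatorname{cut}_{\mathcal H}(X)\ge c_0dR\min\{\langle X\rangle,m\}$ for all $X$. Then we can further ensure that the parts in each window have cut function at least $\operatorname{cut}_{\mathcal H}/(36R)$.*

### A.1 PROOF OF THEOREM 4.1(a)

**Parameters.** By symmetry, assume $p\le q$. By increasing $C$, assume that $K$ is large. Put $b=8L^9$. Let $R_A$ be the largest even integer at most $\min\{p/(18b),\frac12\sqrt{K/b}\}$. Let $R_P$ be the largest even integer at most $K/(bR_A)$. Define
$$B=bR_A,\qquad\beta=bR_P,\qquad K'=bR_AR_P.$$
We have $p\ge CL^9$, $q\ge\sqrt{CKL^9}$, and $\beta\le K/R_A\le\max\{36Kb/p,\,4\sqrt{Kb}\}$. For large $C$, it follows that
$$8\le R_A\le R_P,\qquad K-K'<2B\le K/8,\qquad18B\le p,\qquad50\beta\le q.$$
Set aside $K-K'$ disjoint perfect matchings. Call the remaining player–arm pairs *entries*. Each participant lists its $K'$ entries in its prescribed order.

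**Bundles.** Cut each player's list into $R_P$ consecutive blocks of size $B$, and pair up the entries within each block. For each pair in block $x$, an independent fair coin sends one entry to *bundle* $x$ and the other to bundle $x+1$, cyclically. Each bundle has exactly $B$ entries. Let $\Omega$ be the set of all $KR_P$ bundles.

**Packets.** Regard each arm's list as a cycle. Using an independent uniform offset in $\{0,\dots,\beta-1\}$, cut it into $R_A$ consecutive *packets* of size $\beta$. Divide each packet into two consecutive halves. Replace every entry by its bundle, so that packets become subsets of $\Omega$. Let $\mathcal H$ be the family of halves.

**Lemma A.2.** *With probability at least $0.9$, every $Y\subseteq\Omega$ satisfies*
$$\operatorname{cut}_{\mathcal H}(Y)\gtrsim B\min\{\langle Y\rangle,\sqrt{\beta\langle Y\rangle},K\}.$$

**Sorting for the arms.** The whole packets have cut function at least $\operatorname{cut}_{\mathcal H}/2$. So Lemma A.1, including its last assertion, applies with the arms as agents and $(R,m,d,W)=(R_A,\beta,b,1)$.

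We obtain $2R_A$ windows $V$. Each contains $\beta/2$ entries of every arm and $b/2$ entries of every bundle. The arms' parts in window $V$ satisfy
$$\operatorname{cut}_V(Y)\gtrsim b\min\{\langle Y\rangle,\sqrt{\beta\langle Y\rangle},K\}.\tag{3}$$

**Sorting for the players.** Now let the players be the agents. Each window $V$ is a layer whose ground set is the set of arms. Packet $x$ of a player consists of the arms that its bundle $x$ has in $V$. The parameters are $(R,m,d,W)=(R_P,b/2,b/2,2R_A)$.

To verify (2), fix $V$ and a set $X$ of at most $K/2$ arms. Let $Y$ be the set of bundles that have more than half of their window-$V$ arms in $X$. Put
$$h=\sum_S\min\{|S\cap X|,|S\setminus X|\},$$
summed over the packets of this layer. Then $h$ counts the entries of $V$ that join $X$ to the complement of $Y$, or $Y$ to the complement of $X$. Counting these entries from the arms' side gives
$$h\ge\operatorname{cut}_V(Y),\qquad h\ge\big|\,|X|\beta/2-|Y|b/2\,\big|.$$
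If $h<|X|\beta/8$, the second inequality puts $|Y|$ between $\frac34|X|R_P$ and $\frac54|X|R_P$. Hence $\langle Y\rangle\ge\frac34|X|R_P$. Substitute this in (3), using $\beta=bR_P$ and $K\ge\beta R_A$. The result, which is immediate when $h\ge|X|\beta/8$, is
$$h\gtrsim\beta\min\{|X|,\sqrt{b|X|},bR_A\}.$$
By (1), this implies (2).

Lemma A.1 now divides each $V$ into $2R_P$ windows $(U,V)$. Each is a $(b/4)$-regular bipartite graph, so König's theorem splits it into $b/4$ perfect matchings. In window $(U,V)$, player $i$ uses its bundle $x_i(U)$, whatever $V$ is. Arm $a$ uses its packet $x_a(V)$, whatever $U$ is.

**Ordering the matchings.** For each $k\in[b/4]$, $\epsilon\in\{1,2\}$ and $V_0\in\mathbb Z_{2R_A}$, list the $k$-th matchings of the windows
$$(U,V)=(\epsilon+2j,\;V_0+j),\qquad j=0,\dots,R_P-1,$$
with $V$ taken modulo $2R_A$. These $B$ diagonals use each matching once. Concatenate them and append the matchings set aside.

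Along a diagonal, a player's bundle index forms at most 12 stretches in which it increases by at least 2 at each step. If $x\ge2$ and $x'\ge x+2$, all of bundle $x$ precedes all of bundle $x'$. Bundle 1 wraps around, but occurs at most twice. So the player has at most 16 runs per diagonal, and at most $16B+2B\le p$ runs in total.

An arm's packets are ordered intervals, except for one that may wrap around. So the arm has at most 16 runs in each lap of $V$. A diagonal meets at most $R_P/(2R_A)+2\le3R_P/R_A$ laps. The arm therefore has at most $48BR_P/R_A+2B\le50\beta\le q$ runs.

The construction succeeds with probability at least $0.7$. Its output can be checked, so we repeat until it succeeds. ∎

### A.2 PROOF OF LEMMA A.1

If no halves are given, choose them arbitrarily. Counting incidences gives $|\Omega|d=Km$, so $|\Omega|\le K^2$. Constants may depend on $c_0$.

**Step 1: Permutations with four runs.** For $k\ge0$, put $\ell_k=R2^{-k}$ and $s_k=\ell_k/(4L)$. Let $J$ be the largest $k\ge1$ with $s_k\ge1$, or $0$ if there is none. Then $J\le L$ and $\ell_J<8L$.

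Each agent has the following variables.

- At level 0, a three-bit *type*. It specifies a group $g\in\{0,1,2,3\}$, and whether the labels 1 and 2 of the agent's halves are exchanged.
- At level 0, a number $\xi_0$.
- At each level $k=1,\dots,J$, numbers $\xi_{k,r}$ for $r\in\mathbb Z_{2^k}$.

Each number is a $3L$-bit fraction in $[0,1)$. Let $\delta_k$ be the $R$-periodic piecewise linear function interpolating the values $\xi_{k,r}$ at the nodes $r\ell_k$. Set
$$\delta(x)=\frac R2\xi_0+\sum_{k=1}^Js_k\delta_k(x),\qquad h^\pm(x)=\frac x2\pm\delta(x).$$
Since $|\delta'|\le1/4$, both functions $h^\pm$ have slopes in $[1/4,3/4]$.

For integer $x$ we have $\lfloor h^+(x)\rfloor+\lceil h^-(x)\rceil=x$. Hence exactly one of the intervals
$$(h^+(x-1),h^+(x)]\qquad\text{and}\qquad[h^-(x-1),h^-(x))$$
contains an integer $t$. Give index $x\in[R]$ the *slot* $t\bmod(R/2)$ in the first case, and $R/2+(t\bmod(R/2))$ in the second.

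Each $h^\pm$ increases by $R/2$ over a period, so this is a bijection from $[R]$ to $\{0,\dots,R-1\}$. Let $\rho_j$ be its inverse for agent $j$. On each half of the slots, $\rho_j$ is a rotation of an increasing sequence. It therefore has at most four runs.

Suppose all bits are independent and uniform. Given the other variables, the shift $\xi_0$ puts $x$ in a specified slot with probability $2(h^\pm(x)-h^\pm(x-1))/R$, up to an error $2^{-3L}$. The expected increment of $h^\pm$ is $1/2$. Thus
$$|\Pr(\operatorname{slot}(x)=u)-1/R|\le K^{-3}.\tag{4}$$

**Step 2: Smoothness.** Fix $x$ and a level $k\ge1$. Fix all variables except the level-$k$ variable $\xi$ whose node is nearest to $x$, and let $\xi$ be uniform. Put $f(u)=\Pr(\operatorname{slot}(x)=u)$ and $f(-1)=0$. We claim that
$$\sum_{u=0}^{R-1}|f(u)-f(u-1)|\le17/s_k.\tag{5}$$

Both $h^+(x-1)$ and $h^+(x)$ are affine in $\xi$. The second has coefficient between $s_k/2$ and $s_k$. The region
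$$\{(\xi,t):0\le\xi\le1,\ h^+(x-1)<t\le h^+(x)\}$$
is convex, so the length of its section at height $t$ is unimodal in $t$. On that section, $h^+(x)\in[t,t+3/4)$. The length is therefore at most $2/s_k$, and its support has length at most $s_k+1<R/2$.

The same holds for $h^-$. After reduction modulo $R/2$, we get at most four unimodal pieces of height at most $2/s_k$. Their variation is at most $16/s_k$. Restricting $\xi$ to its grid changes each probability by at most $2K^{-3}$. This proves (5).

**Step 3: Choosing the bits.** We fix the bits in rounds, from level 0 upwards. At level $k\ge1$, treat the four classes $r\bmod4$ separately. A round fixes one bit of every variable in one class, for all agents. At level 0, a round fixes one bit per agent. There are $H=O(L^2)$ rounds.

The slot of $x$ depends on at most three consecutive nodes per level. So the type and this slot together depend on at most one bit in each round. Conversely, a level-$k$ variable affects at most $3\ell_k$ indices $x$.

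Call $F=\sum_{j,x}f_{j,x}$ a *local sum* if $f_{j,x}$ depends only on the type of $j$ and the slot of its index $x$. Let $F_t$ be its expectation when the bits of the first $t$ rounds are fixed and the rest are independent and uniform. Encode the bits of round $t$ as signs $\epsilon_r$. Then
$$F_t-F_{t-1}=\sum_r\epsilon_r\phi_r,\tag{6}$$
where the coefficients $\phi_r$ are determined by earlier rounds.

In a given layer, let $D^\nu_{g,u}(\omega)$ count the agents $j$ of group $g$ for which $\omega$ lies in the half of $S_{j,\rho_j(u)}$ labelled $\nu$. Order the ground set by Lemma B.1, applied to
$$\kappa=\operatorname{cut}_{\mathcal S}/R.$$

Define a vector-valued local sum $\Phi$. It has one coordinate for each layer, $g$, $\nu$, dyadic interval $Q$ of slots, and dyadic interval $I$ of elements. That coordinate is
$$\frac1m\sum_{u\in Q}\big(D^\nu_{g,u}(I)-D^\nu_{g,u-1}(I)\big),\qquad D^\nu_{g,-1}=0.$$

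Consider the coefficient $v_r$ of a level-$k$ bit in (6) for $\Phi$. Each pair $(u,\omega)$ lies in $O(L^2)$ dyadic rectangles. So, in one layer, the conditional mean of one summand has Euclidean norm $O(L)$ times the variation of its slot distribution.

If $k<J$, level $k+1$ is still uniform, and (5) bounds this variation by $17/s_{k+1}$. If $k=J$, the variation is at most 2. Summed over the at most $3\ell_k$ affected indices, the variation is $O(L)$ in both cases. Combining the layers gives
$$\|v_r\|_2\le\Lambda,\qquad\Lambda=O(\sqrt WL^2).$$

In each round, choose the signs by Lemma B.2, applied to the vectors $(v_r/\Lambda,\mathbf e_r)/\sqrt2$. Here the $\mathbf e_r$ are distinct unit coordinate vectors.

The $v_r$ can be computed in polynomial time. Slot probabilities are sums of differences of the distribution functions of $h^\pm(x)$ and $h^\pm(x-1)$. These variables are sums of independent multiples of $2^{-4L}/(4L)$, of magnitude $O(K)$. Their distributions can be computed by convolution.

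**Step 4: Concentration.** For an interval $I$, the quantity $D^\nu_{g,u}(I)/m$ is a sum of $O(L^2)$ coordinates of $\Phi$. Applying Lemma B.2 over the $H$ rounds shows that its deviation is subgaussian with parameter $O(L\Lambda\sqrt H)=O(\sqrt WL^4)$.

By (4), the initial mean of $D^\nu_{g,u}(X)$ is within 1 of $d|X|/8$ for every $X$. So, with probability $1-o(1)$, all layers, indices and intervals satisfy
$$|D^\nu_{g,u}(I)-d|I|/8|=O(m\sqrt WL^{9/2}).\tag{7}$$

Next, let $F$ be a local sum with nonnegative terms, in which each agent always contributes at most $c$. Put $\mu=F_0$. In (6), $|\phi_r|$ is at most the conditional mean of the terms that depend on bit $r$. These means are each at most $c$ and add up to at most $F_{t-1}$. Thus $\sum_r\phi_r^2\le cF_{t-1}$.

The appended unit vectors give $\mathbb E\exp(\lambda\sum_r\epsilon_r\phi_r)\le\exp(40\lambda^2cF_{t-1})$, conditionally on earlier rounds. For $0<z\le\mu$, stop the process when $|F_t-\mu|$ first exceeds $z$. Until then $F_t\le2\mu$, so Markov's inequality yields
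$$\Pr(|F-\mu|>z)\le2\exp\!\big(-z^2/(320cH\mu)\big).\tag{8}$$

*Balance.* Apply (8) to $D^\nu_{g,u}(X)$, with $c=\min\{|X|,m\}$, for all intervals $X$ and their complements. The resulting deviation is $O(\sqrt{dL^3})\min\{|X|,\sqrt{m|X|}\}$. Together with (7) and $d\ge L^6$, this gives, with probability $1-o(1)$,
$$|D^\nu_{g,u}(X)-d|X|/8|=O(\sqrt{dL^3})\,\psi(|X|)$$
for all such $X$.

Let $K_g$ be the size of group $g$, and define
$$\bar d_g=\frac{K_gm}{2|\Omega|},\qquad e^\nu_{g,u}=D^\nu_{g,u}-\bar d_g\mathbf 1.$$
Each $e^\nu_{g,u}$ has sum zero, and $\sum_g\bar d_g=d/2$. The last estimate includes $X=\Omega$, and $\psi(k)/k$ is nonincreasing. So it remains valid with $\bar d_g$ in place of $d/8$.

For a zero-sum vector $z$, put $\|z\|=\max_I|z(I)|/\kappa(I)$, over nonempty proper intervals. Using the smaller of $I$ and its complement, together with (2), we obtain
$$\|e^\nu_{g,u}\|=O(\sqrt{L^3/d}).\tag{9}$$
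Lemma B.1 also gives
$$|z(X)|\le\alpha\|z\|\kappa(X)\quad\text{for every }X.\tag{10}$$

*Connectivity.* Let $\mathcal S_{g,u}$ be the family of packets that group $g$ places in slot $u$. Apply Lemma B.4 with $\widetilde\Gamma$ the union of unit cliques on these packets. Let $\Gamma$ be the union of cliques of weight $1/(5R)$ on all packets. By (4), the initial mean of $\widetilde\Gamma$ dominates $\Gamma$. By (2), we may take $\lambda\gtrsim dm$.

Except with probability $K^{-10}$, the set $Z$ of that lemma meets every packet in $O(L)$ elements. For such $Z$, a cut of $\widetilde\Gamma$ within $Z$ is a local sum with $c=O(L^2)$. Inequality (8) with $z=\mu/2$ gives the required tail bound with $\theta=640cH=O(L^4)$. Indeed, the tail event is empty unless $\mu>2\theta t$.

Since $d\ge L^9$, Lemma B.4 applies. A union bound gives, with probability $1-o(1)$,
$$\operatorname{cut}_{\mathcal S_{g,u}}(X)\ge\kappa(X)/20\quad\text{for all layers, }g,u,X.\tag{11}$$

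Under the additional hypothesis on $\mathcal H$, repeat this argument with cliques of weight $1/(9R)$ on all halves. It shows that, for each label and slot, the halves of group 3 have cut function at least $\operatorname{cut}_{\mathcal H}/(36R)$.

**Step 5: Exact loads.** Define permutations of $\{0,\dots,R-1\}$ by $\pi_0=\pi_3=\mathrm{id}$ and
$$\pi_1(v)=(2v+\mathbf 1_{v\ge R/2})\bmod R,\qquad\pi_2(v)=(2v+\mathbf 1_{v<R/2})\bmod R.$$
An agent $j$ of group $g$ uses index $\rho_j(u)$ in *early window* $u$. It uses $\rho_j(\pi_g(v))$ in *late window* $v$. List the early windows first. Each $\pi_g$ has at most two runs, so the agent's sequence has at most $4+8=12$ runs.

Group 3 sends its halves labelled 1 to the early windows and those labelled 2 to the late windows. This proves the last assertion of the lemma. It remains to divide the packets of groups 0, 1 and 2, separately in each layer.

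Write $D_{g,u}=D^1_{g,u}+D^2_{g,u}$ and $e_{g,u}=e^1_{g,u}+e^2_{g,u}$. Let $y_{g,u}$ denote the load vector of the early parts of $\mathcal S_{g,u}$. We need $y_{g,u}(\Omega)=K_gm/2$ and
$$\sum_{g=0}^2y_{g,u}+D^1_{3,u}=\frac d2\mathbf 1,\qquad\sum_{g=0}^2(D-y)_{g,\pi_g(v)}+D^2_{3,v}=\frac d2\mathbf 1.\tag{12}$$

*A real solution.* Substitute $y_{g,u}=\bar d_g\mathbf 1+z_{g,u}$. The equations become
$$\sum_{g=0}^2z_{g,u}=P(u):=-e^1_{3,u},\qquad\sum_{g=0}^2z_{g,\pi_g(v)}=Q(v):=e^2_{3,v}+\sum_{g=0}^2e_{g,\pi_g(v)}.$$
Every element lies in $dR$ packets, so all the error vectors together add up to zero. Hence $f=P-Q$ satisfies $\sum_uf(u)=0$.

Define $(Af)(v)=\frac12(f(2v)+f(2v+1))$, with arguments modulo $R$. Then $A^kf(v)$ averages $f$ over $2^k$ consecutive residues. Complete periods cancel, so
$$\|A^kf(v)\|\le\min\{1,R2^{-k}\}\max_u\|f(u)\|.$$
Thus $G=\sum_{k\ge0}A^kf$ satisfies $G-AG=f$ and $\|G(v)\|\le(L+2)\max_u\|f(u)\|$. It is computed as the unique solution of this linear system with $\sum_vG(v)=0$. Set
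$$z_{0,u}=P(u)-G(u),\qquad z_{1,u}=z_{2,u}=G(u)/2.$$
These zero-sum vectors solve both sets of equations. By (9),
$$\|y_{g,u}-D_{g,u}/2\|=O(L^{5/2}/\sqrt d).\tag{13}$$

*An integer solution.* Regard $(g,u)$ as an edge between early window $u$ and late window $\pi_g^{-1}(u)$. For each prefix $I$ of $\Omega$, the numbers $y_{g,u}(I)$ are edge weights in this bipartite multigraph. By (12), their vertex sums are integers. Integrality of network flows lets us round every weight up or down while preserving those sums.

Do this for every prefix, and take successive differences. The new vectors are integral, have the same totals, and satisfy (12). Each interval sum changes by at most 2. Since $\kappa(I)\ge c_0d$ for nonempty proper intervals, (13) still holds.

*Realizing the loads.* We have $\alpha L^{5/2}/\sqrt d=O(\log L/\sqrt L)\to0$. So (1), (10), (11) and (13) give, for every $X$,
$$y_{g,u}(X)\le\frac12D_{g,u}(X)+\frac12\sum_{S\in\mathcal S_{g,u}}\min\{|S\cap X|,|S\setminus X|\}=\sum_{S\in\mathcal S_{g,u}}\min\{|S\cap X|,m/2\}.$$
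Taking $X=\Omega\setminus\{\omega\}$ shows that $y_{g,u}(\omega)\ge0$.

These are exactly the cut conditions for a flow in which each packet supplies $m/2$ units, each packet–element incidence has capacity 1, and each element demands $y_{g,u}(\omega)$. An integral flow selects the early parts. The remaining elements form the late parts, and (12) gives the required loads. ∎

### A.3 PROOF OF LEMMA A.2

Let $\widetilde\Gamma$ be the union of unit cliques on the halves. Its cut function is $\tilde\gamma=(\beta/2)\operatorname{cut}_{\mathcal H}$. Let $\gamma=\mathbb E\tilde\gamma$.

**Expected cuts.** Fix a nonempty $Y$ with $|Y|\le|\Omega|/2$. Colour an entry red if its bundle lies in $Y$, and blue otherwise. Two entries of an arm are *close* if their cyclic distance is at most $\beta/4$. Close entries lie in the same half with probability at least $1/2$, independently of the coins. So it suffices to count close pairs of different colours.

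Let $f$ players have all their bundles in $Y$, and let $t$ players have some but not all. Then $f\le|Y|/R_P\le K/2$.

Each of the $t$ players has a block that feeds one bundle inside $Y$ and one outside. Each of the $B$ entries in that block has a uniformly random colour, independent of the other entries of the same arm. Therefore
$$\gamma(Y)\gtrsim\beta Bt.\tag{14}$$
If $t\ge K/8$, this gives $\gamma(Y)\gtrsim\beta BK$. Assume from now on that $t<K/8$.

An arm with $y$ red entries has at least a constant times $\beta\min\{y,K'-y,\beta\}$ close pairs of different colours. To see this, cut its cycle into segments of length $\beta/8$. If one colour occupies at most half of every segment, each entry of that colour has at least $\beta/16$ such partners. Otherwise, two adjacent segments are respectively at least half red and at least half blue. They supply $\beta^2/256$ pairs.

Let $y_a$ be the number of red entries of arm $a$. Then $\sum_ay_a=B|Y|$ and $y_a\le f+t\le5K/8$. In particular, $K'-y_a\ge\beta$. Since $\min\{y_a,\beta\}\ge y_a\beta/(f+t+\beta)$, we get
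$$\gamma(Y)\gtrsim\beta B\,\frac{\beta|Y|}{f+t+\beta}.\tag{15}$$

Consider which term of the denominator is largest.

- If it is $\beta$, the fraction is at least $|Y|/3$.
- If it is $f$, the fraction is at least $\beta R_P/3\gtrsim K$.
- If it is $t$, the geometric mean of (14) and (15) gives $\gamma(Y)\gtrsim\beta B\sqrt{\beta|Y|}$.

Thus, for every $Y$,
$$\gamma(Y)\gtrsim\beta B\min\{\langle Y\rangle,\sqrt{\beta\langle Y\rangle},K\}.$$

**All cuts simultaneously.** Use Lemma B.4 with $m=\beta$ and $\lambda\gtrsim\beta B$. Given $Z$, call an entry *active* if either of its two possible bundles lies in $Z$. Except with probability $K^{-10}$, every $2\beta$ cyclically consecutive entries of every arm include only $O(L)$ active ones.

A cut within $Z$ is a sum of indicators, one for each pair of active entries of an arm at distance less than $\beta$. Each indicator depends on two coins and one offset. A coin affects $O(L)$ indicators, and an offset affects $O(R_AL^2)$.

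Lemma B.3 gives the required tail bound with $\theta=O(R_AL^2)$. As $B=8L^9R_A$, we have $\lambda\ge200\alpha\theta\beta$ for large $K$. Hence $\tilde\gamma\ge\gamma/4$ with probability at least $0.9$. ∎

### A.4 PROOF OF THEOREM 4.1(b)

Choose all $2K$ orders independently and uniformly. A sequence of winding number $w$ is a rotation of $w$ increasing runs. There are therefore at most $Kw^K$ such sequences.

There are $((1+o(1))K/e^2)^{K^2}$ Latin squares (van Lint & Wilson, 2001, Chapter 17), and at most $K^{2K}$ vectors of winding numbers. By the arithmetic–geometric mean inequality, the expected number of squares with $\bar p\bar q<(1-\varepsilon)K$ is at most
$$\left(\frac{(1+o(1))K}{e^2}\right)^{K^2}\frac{K^{4K}((1-\varepsilon)K)^{K^2}}{(K!)^{2K}}=(1-\varepsilon+o(1))^{K^2}.$$
Using only the players' orders, the expected number with $\bar p<e-\varepsilon$ is likewise at most $(1-\varepsilon/e+o(1))^{K^2}$. Both expectations tend to zero. ∎

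### A.5 PROOF OF THEOREM 5.1

Asymmetric TSP under the triangle inequality has a polynomial-time constant-factor approximation (Svensson et al., 2020). Compute such a tour $\sigma$ for each participant and use it as that participant's order.

Replace each step of a sequence $\tau$ by the forward arc of $\sigma$ between its endpoints. These arcs traverse $\sigma$ exactly $w(\tau)$ times. The triangle inequality gives $C(\tau)\le w(\tau)C(\sigma)$.

Part (b) now follows from Theorem 4.1(a). For (a), add dummy players and take $q=K$ and $p=CL^9$. If $CL^9>K$, any schedule suffices. The approximation guarantee holds because the PTSP optimum is at least $\sum_i\mathrm{TSP}_i$.

For (c), take the orders from Theorem 4.1(b). Let each cost be the forward distance along the corresponding directed cycle. Then $\mathrm{TSP}=K$ and $C(\tau)=Kw(\tau)$. ∎

### A.6 PROOF OF THEOREM 5.2

We use the geometric phases of Anonymous with a schedule from Theorem 5.1. Put $n_0=0$ and $n_\ell=\lceil T^{\ell/M}\rceil$. In phase $\ell$, play the $K$ matchings in order, each for $n_\ell-n_{\ell-1}$ rounds.

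After the phase, form confidence intervals of radius $\sqrt{6\log T/n_\ell}$. Stop exploring if, for every player, each of its $N$ empirically best arms has an interval disjoint from all its other intervals. Then compute the player-proposing Gale–Shapley matching and play it until time $T$.

There are at most $M$ phases. Each costs a participant at most one closed tour of the schedule, and the final move costs at most its optimal tour. This proves the cost bounds.

With probability at least $1-2NK/T^2$, all intervals contain their means. On this event, the test passes once $n_\ell>96\log T/\Delta^2$. Whenever it passes, each player's top $N$ arms are correctly ranked. Gale–Shapley uses only these arms, so it returns $m^*$.

The expected number of rounds in which $m^*$ is not played is therefore at most
$$K\left\lceil96\,T^{1/M}\log T/\Delta^2\right\rceil+2NK/T.$$
Player $i$ is always matched, so each such round contributes at most $\Delta_{i,\max}$ to its regret. ∎

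## B TECHNICAL LEMMAS

**Lemma B.1** (from Räcke & Shah, 2014). *Let a weighted graph on at most $K^2$ vertices have cut function $\gamma$. In polynomial time one can order its vertices so that every set $X$ has a representation*
$$\mathbf 1_X=\text{constant}+\sum_r\pm\mathbf 1_{I_r},\qquad\sum_r\gamma(I_r)\le\alpha\gamma(X),$$
*where the $I_r$ are intervals and $\alpha=O(L^{3/2}\log L)$.*

*Proof.* Räcke and Shah construct a weighted tree whose leaves are the vertices. For every $X$, the minimum tree cut separating $X$ from the other leaves has weight between $\gamma(X)$ and $\alpha\gamma(X)$.

Root the tree and order the leaves by depth-first search. The leaves below an edge form an interval $I$, and the edge has weight at least $\gamma(I)$. The edges of a minimum tree cut for $X$ give the representation. ∎

**Lemma B.2** (Bansal et al., 2018, Theorem 1.3 of the arXiv version). *Given vectors $v_r$ of Euclidean norm at most 1, a randomized polynomial-time algorithm finds signs $\epsilon_r$ such that, for every vector $\theta$,*
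$$\mathbb E\exp\Big\langle\theta,\sum_r\epsilon_rv_r\Big\rangle\le\exp(20\|\theta\|_2^2).$$

**Lemma B.3** (from Finner, 1992). *Let $F=\sum_rY_r$ be a sum of indicators that are functions of independent variables. Suppose each variable affects at most $k$ indicators. Then $\Pr(F<\mathbb EF/2-kt)\le e^{-t}$ for $t>0$.*

*Proof.* Finner's inequality states that $\mathbb E\prod_rf_r\le\prod_r(\mathbb Ef_r^k)^{1/k}$ for nonnegative functions with this dependence pattern. Taking $f_r=e^{-Y_r/k}$ gives $\mathbb Ee^{-F/k}\le e^{-(1-1/e)\mathbb EF/k}$. Apply Markov's inequality. ∎

For a weighted graph, let $\gamma(X,Y)$ denote the weight between disjoint sets $X$ and $Y$.

**Lemma B.4 (Preserving all cuts).** *Let $K$ be large, $|\Omega|\le K^2$ and $L\le m\le K$. Let $\Gamma$ be a weighted graph on $\Omega$ with $\gamma(X)\ge\lambda\min\{\langle X\rangle,m\}$ for all $X$. Let $\widetilde\Gamma$ be a random weighted graph on $\Omega$. Independently, let $Z$ contain each element independently with probability $\eta=L/m$.*

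*Suppose that, outside an event of probability $K^{-10}$ for $Z$, every $X\subseteq Z$ and $t>0$ satisfy*
$$\Pr_{\widetilde\Gamma}\Big(\tilde\gamma(X,Z\setminus X)<\tfrac12\gamma(X,Z\setminus X)-\theta t\Big)\le2e^{-t}.$$
*If $\lambda\ge200\alpha\theta m$, then with probability at least $1-2K^{-6}$, we have $\tilde\gamma(X)\ge\gamma(X)/4$ for all $X\subseteq\Omega$.*

*Proof.* Order $\Omega$ by Lemma B.1 for $\Gamma$. Let $\operatorname{ch}_Z(X)$ count the changes of $\mathbf 1_X$ between consecutive elements of $Z$. At most $2K^{2k}$ subsets of $Z$ have $k$ changes.

Take $t=20kL$ and a union bound over $k\ge1$. With probability at least $1-2K^{-10}$ over $(\widetilde\Gamma,Z)$, every $X\subseteq\Omega$ satisfies
$$\tilde\gamma(X\cap Z,Z\setminus X)\ge\tfrac12\gamma(X\cap Z,Z\setminus X)-20\theta L\operatorname{ch}_Z(X).\tag{16}$$
The case of no changes is trivial. By Markov's inequality, with probability at least $1-2K^{-6}$ over $\widetilde\Gamma$, the conditional probability that (16) fails for some $X$ is at most $K^{-4}$. Fix such a $\widetilde\Gamma$.

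Represent $X$ by intervals $I_r$ as in Lemma B.1. An interval causes at most two changes, and causes none unless $Z$ meets both it and its complement. Since $\eta m\ge1$,
$$\mathbb E_Z\operatorname{ch}_Z(X)\le2\eta\sum_r\min\{\langle I_r\rangle,m\}\le2\eta\alpha\gamma(X)/\lambda.$$
Each edge has both ends in $Z$ with probability $\eta^2$. Average (16) over $Z$, using nonnegativity of its left side when it fails. Dividing by $\eta^2$ gives
$$\tilde\gamma(X)\ge\left(\frac12-\frac{K^{-4}}{\eta^2}-\frac{40\alpha\theta m}{\lambda}\right)\gamma(X)\ge\frac14\gamma(X).\qquad∎$$
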